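\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\E{{\mathbb E}}
\newcommand\Z{{\mathbb Z}}
\newcommand\1{{\bf 1}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Tr{\operatorname{tr}}
\newcommand\capa{\operatorname{cap}}
\newcommand\KL{\operatorname{KL}}
\newcommand\eop{\hfill$\square$}

\begin{document}

\title{Detrended fluctuation analysis with arbitrary gaps: a capacity criterion for consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the patterns of missing data for which the fluctuation function of detrended fluctuation analysis (DFA) can be estimated consistently. The signals have Hurst exponent $0<H<2$ with $H\neq 1/2,1$, a spectrum within constant factors of a power law, a regular variogram and a fourth-moment bound. They may carry a polynomial trend of degree below the DFA order. The gaps are arbitrary, but do not depend on the signal. Each window is weighted by the capacity of its observed points if $H<1$, and by whether it contains an observation if $H>1$. It is proven that the fluctuation function can be recovered at all scales proportional to $s$ if and only if the weighted number of pairs of windows diverges, for all window lengths and distances proportional to $s$. If a fixed fraction below one half of $n$ values is lost, then for $H>1/2$ all scales $1\ll s\ll n$ survive every pattern. For $H<1/2$ this holds exactly when $s\ll n^{1/(3-4H)}$. For $H<1/2$ it is also shown that DFA after any linear gap filling is inconsistent if the unbroken runs of data have length $o(s^{1-2H})$. Finally, for independent random gaps and no trend, we find the minimax error of the fluctuation function (for DFA order above $H-3/4$) and the semiparametric minimax rate for the Hurst exponent of anti-persistent signals. The latter is slower, by a power of $n$, than the rate for a complete record.
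\end{abstract}
\maketitle

\section{Introduction}

Detrended fluctuation analysis (DFA) goes back to Peng \emph{et al.}~\cite{Peng}, and has become a standard way of measuring long-range dependence in physiological, climatic and financial records. Its output is a fluctuation function $F(s)$, from which scaling exponents and crossovers are read off. For complete records the method is well understood. A signal with Hurst exponent $H$ has
\begin{equation}
\Phi(s):=\E F^2(s)\sim \text{const}\cdot s^{2H}.
\label{scaling}
\end{equation}
Following partial results in \cite{Taqqu,Holl}, L{\o}vsletten~\cite{Lov} derived this for all $H\in(0,1)\cup(1,2)$ by writing $\Phi(s)$ as a weighted sum of the variogram.

Many records have gaps, and what is known about their effect on DFA comes mostly from simulation. Chen \emph{et al.}~\cite{Chen} and Ma \emph{et al.}~\cite{Ma} removed segments and joined the remaining pieces. Persistent signals kept their scaling under losses of up to $90\%$, whereas anti-persistent signals were affected by a loss of $1\%$. Wilson \emph{et al.}~\cite{Wilson} found that common gap-filling schemes also distort the scaling. To avoid gap filling, L{\o}vsletten~\cite{Lov} reweighted the observed pairs of values. His estimator is unbiased for $\Phi(s)$ provided each pair of positions within a window is observed at least once, but it can be negative. Unbiasedness does not tell us whether a single record gives the right answer. It also leaves open whether the failure for anti-persistent signals lies in the methods or in the data.

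The statistical literature treats related questions, mainly for gaps with some stationary or random structure. Reweighting goes back to Parzen~\cite{Parzen}; see also \cite{Bloomfield,Dunsmuir}. Mondal and Percival~\cite{Mondal} gave the large-sample theory of unbiased wavelet variance estimators at a fixed scale, and Efromovich~\cite{Efro} obtained minimax results for smooth spectral densities under random gaps. Long-memory processes sampled at renewal times are studied in \cite{Viano,OPR,OP}. In particular, the local Whittle estimator is consistent for Gaussian processes under Poisson sampling \cite{OPR}. We know of no earlier necessary and sufficient condition for recovering large-scale fluctuations from a general gap pattern.

In this paper such a condition is found. A window $(t,t+\ell]$ is given a weight $\kappa_\ell(t)$, which for $H<1$ is the normalised capacity of its observed points. The effective number of pairs of windows at distance $r$ is
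\begin{equation}
W(r,\ell)=\frac1\ell\sum_{t\in\Z}\kappa_\ell(t)\,\kappa_\ell(t+r).
\label{W}
\end{equation}
For the nonparametric class of signals in Section~\ref{sec2}, and $H\ne1/2,1$, Theorem~\ref{main} states that $\Phi$ can be estimated consistently at all scales proportional to $s$ if and only if $W(r,\ell)\to\infty$ for all $r>\ell$ proportional to $s$. No density, regularity or randomness is assumed of the gaps. Necessity applies to every estimator. Sufficiency is shown with an estimator that removes polynomial trends and does not use the value of $H$.

The criterion and its proof have several applications. They give the largest scale that survives the loss of a fixed fraction of the data. They show that for anti-persistent signals with frequent gaps, a consistent quadratic estimator \emph{must} be able to take negative values. For independent gaps and no trend they also give the minimax errors of $\Phi(s)$ and of $H$. Thus the asymmetry seen in \cite{Chen,Ma} is in part a loss of information that no method can repair.

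Section~\ref{sec2} defines the signals and the capacity. The criterion is stated and proven in Section~\ref{sec3}, and the applications are in Section~\ref{sec4}. Auxiliary proofs are collected in two appendices.

\section{Hurst exponent and capacity \label{sec2}}

\subsection{Definition and properties}

Let $m\geq1$ be the order of DFA and let $H\in(0,1)\cup(1,2)$. The signal is $X(t)=T(t)+Z(t)$, $t\in\Z$, where $T$ is an unknown polynomial of degree less than $m$. The process $Z$ has mean zero. It is second-order stationary if $H<1$, and has second-order stationary increments if $H>1$. Its variogram is $S(j)=\E[Z(t+j)-Z(t)]^2$.

A \emph{filter} is a finitely supported real sequence $u$, which is required to have sum zero if $H>1$. Write $u\cdot Z=\sum_tu(t)Z(t)$ and $\hat u(\lambda)=\sum_tu(t)e^{-i\lambda t}$. We assume that $Z$ has a spectral density $f$, so that $\E(u\cdot Z)^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|\hat u|^2f\,d\lambda$. The reference spectrum, and two norms associated with it, are
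\begin{equation*}
f_H(\lambda)=|2\sin(\lambda/2)|^{1-2H},\qquad
\|u\|_H^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2f_H\,d\lambda,\qquad
\|v\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{f_H}\,d\lambda .
\end{equation*}
They satisfy $|u\cdot v|\le\|u\|_H\|v\|_*$. The class $\mathcal C(H,K)$ consists of the signals for which
\begin{enumerate}
\item[i)] $K^{-1}f_H\le f\le Kf_H$;
\item[ii)] $|S(j+1)-S(j)|\le Kj^{2H-3}$ for $j\ge1$;
\item[iii)] $\Var(V^TMV)\le K\Tr[(M\Sigma)^2]$ for every symmetric matrix $M$ and every finite vector $V=(u_i\cdot Z)_i$ of filtered values, where $\Sigma$ is the covariance matrix of $V$.
\end{enumerate}
Exact scaling is not assumed, so $\Phi$ is an unknown function. Condition ii) excludes rapid oscillation of the covariance at long lags. Condition iii) is the fourth-moment bound, and implies $\E(u\cdot Z)^4\le(K+1)[\E(u\cdot Z)^2]^2$.

Throughout, $c$ and $C$ are positive constants. They may depend on fixed parameters such as $H$, $K$ and $m$, but not on the scale, the gap pattern or the member of the class. We write $x\asymp y$ if $cy\le x\le Cy$.

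For $H<1$ let $\gamma$ be the auto-covariance function (acvf) of $Z$, which tends to zero at infinity. For $H>1$ put $\gamma=-S/2$. In both cases i) and ii) give
\begin{equation}
|\gamma(0)|\le C,\qquad |\gamma(j)|\le Cj^{2H-2},\qquad|\gamma(j+1)-\gamma(j)|\le Cj^{2H-3}\qquad(j\ge1).
\label{gam}
\end{equation}

The signal is observed on a known finite set $O\subset\Z$. For $0<H<1$ the \emph{capacity} of a finite set $J$ is defined by
\begin{equation}
\frac1{\capa_H(J)}=\min\Big\{\|\mu\|_H^2:\ \mu\text{ supported on }J,\ \sum_t\mu(t)=1\Big\},\qquad\capa_H(\emptyset)=0.
\label{cap}
\end{equation}
The minimum is the variance, under $f_H$, of the best linear unbiased estimate of a constant level from the points of $J$ (for intervals see \cite{Aden}). The weights in Eq.~\eqref{W} are
\begin{equation*}
\kappa_\ell(t)=
\begin{cases}
\ell^{2H-2}\capa_H\big(O\cap(t,t+\ell]\big)&\text{if }H<1,\\
\1\{O\cap(t,t+\ell]\neq\emptyset\}&\text{if }H>1.
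\end{cases}
\end{equation*}
The next two lemmas are proven in Appendix~\ref{VA}. Parts (a) and (b) of the first are classical potential theory.

\begin{lemma}\label{Lcap}
Let $0<H<1$, and let $J\neq\emptyset$ be contained in $\ell$ consecutive integers.
\begin{enumerate}
\item[(a)] The minimiser in Eq.~\eqref{cap} is a probability vector.
\item[(b)] $\capa_H(J)=\min\{\|h\|_*^2:\ h=1\text{ on }J\}$.
\item[(c)] $c|J|\min(1,\ell^{1-2H})\le\capa_H(J)\le C\ell^{2-2H}$. In particular $\kappa_\ell\le C$.
\item[(d)] If every run of consecutive integers in $J$ has length at most $k$, then $\capa_H(J)\le Ck\ell$.
\item[(e)] If $0<H_0\le H$ and $\mu$ is a probability vector on $J$, then $\ell^{2-2H}\|\mu\|_H^2\le C\ell^{2-2H_0}\|\mu\|_{H_0}^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lnorm}
(a) Let $0<H<1$. If $\psi$ is finitely supported, then $\|\psi h\|_*\le C\|h\|_*\sum_t|\psi(t)-\psi(t-1)|$.

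(b) Let $0<H<2$. If finitely many sequences $y_k$ have sum zero and are supported in disjoint finite intervals, then $\|\sum_ky_k\|_*^2\le C\sum_k\|y_k\|_*^2$. This also holds for sequences with values in a Hilbert space.
\end{lemma}

\subsection{Examples}

For $H<1$, $f_H$ is the spectrum of fractionally differenced white noise. Its acvf satisfies \cite{Hosking}
\begin{equation}
\gamma_H(j+1)=\frac{j+H-1/2}{j+3/2-H}\,\gamma_H(j),\qquad|\gamma_H(j)|\le C(1+j)^{2H-2}\qquad(j\ge0),
\label{arfima}
\end{equation}
which gives ii). For $H>1$ the increments have acvf $\gamma_{H-1}$. Then $S(j+1)-S(j)=\sum_{|i|\le j}\gamma_{H-1}(i)$, and ii) holds again, since the full sum vanishes when $H<3/2$ and the increments are white when $H=3/2$. We fix $K_0=K_0(H)\ge2$ such that $f_H$ satisfies ii) with constant $K_0-1$.

Gaussian processes satisfy iii) with $K=2$. Linear processes with independent, identically distributed innovations of finite fourth moment satisfy it for some $K$. Fractional Gaussian noise and fractional Brownian motion belong to $\mathcal C(H,K)$ for large $K$.

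A complete window has $\kappa_\ell\asymp1$, so for a long complete record $W$ is of the order of the number of windows. If every tenth point is removed, Lemma~\ref{Lcap} gives $\kappa_\ell\asymp1$ for $H>1/2$, but $\kappa_\ell\asymp\ell^{2H-1}$ for $H<1/2$.

\section{Detrended fluctuation analysis with missing data \label{sec3}}

\subsection{DFA algorithm}

We use the matrix notation of \cite{Lov}. Let $D$ be the $s\times s$ matrix that forms cumulative sums, let $Q$ be the orthogonal projection onto polynomials of degree at most $m$ on $\{1,\dots,s\}$, and put $A=D^T(I-Q)D$. In the window starting after time $t$, the residual variance of the complete signal is
\begin{equation}
F_t^2(s)=\frac1s\sum_{k,l=1}^sA_{kl}X(t+k)X(t+l)=-\frac1{2s}\sum_{k,l=1}^sA_{kl}[X(t+k)-X(t+l)]^2 .
\label{F}
\end{equation}
For a record of length $n$, $F^2(s)$ is the average over $N=\lfloor n/s\rfloor$ adjacent windows. It is unaffected by $T$. With $G(j,s)=\sum_{k=1}^{s-j}A_{k,k+j}$, and $G(j,s)=0$ for $j\ge s$, taking expectations gives \cite{Holl,Lov}
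\begin{equation}
\Phi(s)=\frac1sG(0,s)\gamma(0)+\frac2s\sum_{j\ge1}G(j,s)\gamma(j).
\label{Phi}
\end{equation}
The properties of complete-record DFA that we need are proven in Appendix~\ref{VB}.

\begin{lemma}\label{LG}
For $s$ large enough the following hold.
\begin{enumerate}
\item[(a)] $|G(j,s)|\le Cs^2$ and $|G(j+1,s)-G(j,s)|\le Cs$.
\item[(b)] $s^{-2}G(j,s)-g(j/s)\to0$ uniformly in $j$. Here $g$ is a polynomial on $[0,1]$ with $g(0)>0$, and $g=0$ on $[1,\infty)$.
\item[(c)] $\Phi(s)\asymp s^{2H}$ on $\mathcal C(H,K)$.
\item[(d)] If $H<m+3/4$, then $\Var F^2(s)\le Cs^{4H}/N$ on $\mathcal C(H,K)$.
\end{enumerate}
\end{lemma}

\subsection{How consistency relates to capacity}

Consider any sequence of finite sets $O=O_n$ and scales $s=s_n\to\infty$. An estimator $\hat\Phi$ is a function of $(X(t))_{t\in O}$. It is \emph{consistent} for $\Phi(s')$ on $\mathcal C(H,K)$ if $\hat\Phi/\Phi(s')\to1$ in probability, uniformly over the class. DFA is always read over a range of scales. We therefore call the fluctuation function \emph{recoverable} if, for every fixed $a>0$, there is a consistent estimator of $\Phi(\lfloor as\rfloor)$.

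\begin{theorem}\label{main}
Let $m\ge1$, $H\in(0,2)\setminus\{1/2,1\}$ and $K\ge K_0(H)$. The fluctuation function is recoverable on $\mathcal C(H,K)$ if and only if
\begin{equation}
W(\lfloor as\rfloor,\lfloor\varepsilon s\rfloor)\to\infty\qquad\text{for all }a>\varepsilon>0 .
\label{crit}
\end{equation}
Moreover, suppose that Eq.~\eqref{crit} holds with the weights of an exponent $H_0\in(0,1)\cup(1,2)$. Then one estimator, constructed from $O$, $s$, $a$, $m$ and $H_0$, is consistent for $\Phi(\lfloor as\rfloor)$ on $\mathcal C(H,K)$ for every $K$ and every $H\in[H_0,2)\setminus\{1/2,1\}$.
\end{theorem}

Like Wiener's test in potential theory, Eq.~\eqref{crit} asks that a sum of normalised capacities diverges. When it holds, and the signal satisfies Eq.~\eqref{scaling}, the slope $\frac12\log_2[\hat\Phi(2s)/\hat\Phi(s)]$ converges in probability to $H$.

The exclusion of $H=1/2$ is needed. The proof of necessity below covers this value, but sufficiency fails. White noise and a Gaussian moving average of order one with the same variance have the same law at even times. Their fluctuation functions differ asymptotically by the factor $1+2\gamma(1)/\gamma(0)$, although Eq.~\eqref{crit} holds for the even times up to $n$ whenever $s=o(n)$.

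\subsection{Proof of necessity \label{nec}}

We use Le Cam's two-point method \cite{Tsy}. The difficulty is that the covariance matrix on an arbitrary set $O$ has no usable inverse. The next lemma avoids it, by allowing a perturbation of the covariance to be redefined inside the gaps. Let $\|\cdot\|_{**}$ be the Hilbert tensor norm on kernels, so that $\|v\otimes v'\|_{**}=\|v\|_*\|v'\|_*$.

\begin{lemma}\label{LKL}
Let $P_0$ and $P_1$ be the laws on $O$ of centred Gaussian signals with spectra $f_H$ and $f_1\ge f_H/2$. If $H>1$, let both signals vanish at the same point of $O$. Suppose $f_1-f_H$ is integrable, with Fourier coefficients $\Delta(j)$. If a finitely supported kernel $\Psi$ satisfies $\Psi(t,t')=\Delta(t-t')$ on $O\times O$, then the Kullback--Leibler divergence obeys
$\KL(P_1,P_0)\le\|\Psi\|_{**}^2$.
\end{lemma}

\emph{Proof.} Let $(u_k)$ be a $\|\cdot\|_H$-orthonormal basis of the filters supported on $O$. The data are equivalent to $(u_k\cdot X)_k$. Its covariance matrix is $I$ under $P_0$ and $I+R$ under $P_1$, where $R_{kl}=\sum_{t,t'}u_k(t)u_l(t')\Psi(t,t')$. The eigenvalues $z$ of $R$ are at least $-1/2$, so
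$$\KL(P_1,P_0)=\tfrac12\sum_z[z-\log(1+z)]\le\sum_zz^2=\sum_{k,l}R_{kl}^2 .$$
The functions $f_H\hat u_k$ are orthonormal in $L^2(d\lambda/2\pi f_H)$, and the $R_{kl}$ are the inner products of $\hat\Psi$ with their tensor products. Bessel's inequality completes the proof. \eop

\emph{Two signals.} Fix $a>\varepsilon>0$, and put $r=\lfloor as\rfloor$ and $\ell=\lfloor\varepsilon s\rfloor$. Let $\phi(t)=\sin(2\pi t/\ell)$ for $0<t\le\ell$, and $\phi(t)=0$ otherwise. Write $\phi_x=\phi(\cdot-x)$. The sequence $\phi$ has sum zero, and its second differences have absolute sum at most $C/\ell$. Hence
\begin{equation}
|\hat\phi(\lambda)|\le C\ell\min\{\ell|\lambda|,(\ell\lambda)^{-2}\},\qquad\|\phi\|_H\le C\ell^{H},\qquad\|\phi\|_*\le C\ell^{1-H}.
\label{phi}
\end{equation}
For $\theta>0$ define
\begin{equation}
\Delta(t-t')=\theta\ell^{2H-3}\sum_{x\in\Z}\big[\phi_x(t)\phi_{x+r}(t')+\phi_{x+r}(t)\phi_x(t')\big].
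\label{Delta}
\end{equation}
Then $\hat\Delta=2\theta\ell^{2H-3}|\hat\phi|^2\cos(r\lambda)$, and Eq.~\eqref{phi} gives $|\hat\Delta|\le C\theta f_H$. For $j\ge0$, $\Delta(j)$ vanishes unless $|j-r|<\ell$, in which case $j\asymp\ell$. Its differences are at most $C\theta\ell^{2H-3}$. So for $\theta$ below a constant and $s$ large, the centred Gaussian signals with spectra $f_H$ and $f_1=f_H+\hat\Delta$ both lie in $\mathcal C(H,K_0)$. If $H>1$, we let both vanish at a time $t_0$ far from the record and add $t_0$ to $O$. This does not change $W(r,\ell)$.

Let $\Phi_0$ and $\Phi_1$ be the two fluctuation functions. Denote by $\Omega$ the autocorrelation of the function $\sin(2\pi y)\1_{[0,1]}(y)$. It vanishes for $|y|\ge1$ and is negative for $1/2\le|y|<1$. For $s'=\lfloor a's\rfloor$, Eq.~\eqref{Phi} and Lemma~\ref{LG}(b) give
$$\frac{\Phi_1(s')-\Phi_0(s')}{\theta s^{2H}}\to2a'\varepsilon^{2H-2}\int_0^{a'}g\Big(\frac y{a'}\Big)\,\Omega\Big(\frac{y-a}\varepsilon\Big)dy .$$
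Choose $\eta\in(0,1/2)$ such that $g$ has no zero in $(1-\eta,1)$. Then choose $a'$ with $(1-\eta)a'\le a-\varepsilon<a'\le a-\varepsilon/2$. The integrand vanishes outside $(a-\varepsilon,a')$ and has one strict sign there. Thus, for large $s$,
\begin{equation}
|\Phi_1(s')-\Phi_0(s')|\ge c\,\theta s^{2H}.
\label{sep}
\end{equation}
For later use, note that $a=2-\eta$ and $\varepsilon=1$ allow $s'=s$.

\emph{Redefinition inside the gaps.} We claim that for each $x$ there is a sequence $v_x$, supported in $(x,x+\ell]$, such that
\begin{equation}
v_x=\phi_x\text{ on }O,\qquad\sum_tv_x(t)=0,\qquad\|v_x\|_*^2\le C\ell^{2-2H}\kappa_\ell(x).
\label{ext}
\end{equation}
Write $\kappa=\kappa_\ell(x)$, and let $\kappa_0\in(0,1)$ be a small constant. If $\kappa=0$, take $v_x=0$. If $\kappa\ge\kappa_0$, take $v_x=\phi_x$. These two cases cover $H>1$.

In the remaining case Lemma~\ref{Lcap}(b) gives a sequence $h$ that equals one at the observed points of the window and has $\|h\|_*^2=\ell^{2-2H}\kappa$. Let $\chi$ be the indicator of the window, so that $\|\chi\|_H\le C\ell^H$ and $\|\chi\|_*\le C\ell^{1-H}$. Put
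$$v_x=\phi_xh-\tau\chi(1-h),\qquad\tau=\frac{\phi_x\cdot h}{\ell-\chi\cdot h}.$$
Both $|\phi_x\cdot h|$ and $|\chi\cdot h|$ are at most $C\ell^H\|h\|_*=C\ell\sqrt\kappa$. Hence $|\tau|\le C\sqrt\kappa$ if $\kappa_0$ is small. The first two properties in Eq.~\eqref{ext} hold by construction. The third follows because $\|\phi_xh\|_*$ and $\|\chi h\|_*$ are at most $C\|h\|_*$, by Lemma~\ref{Lnorm}(a).

\emph{The information bound.} Let $\Psi$ be the kernel obtained from Eq.~\eqref{Delta} by replacing each $\phi_x$ with $v_x$. It is finitely supported and agrees with $\Delta$ on $O\times O$. Split the sum over $x$ into the $\ell$ residue classes modulo $\ell$. Within a class the windows are disjoint, so Lemma~\ref{Lnorm}(b) applies to the vector-valued sequences $t\mapsto v_x(t)v_{x+r}$. With the Cauchy--Schwarz inequality over the classes,
$$\Big\|\sum_xv_x\otimes v_{x+r}\Big\|_{**}^2\le C\ell\sum_x\|v_x\|_*^2\|v_{x+r}\|_*^2\le C\ell^{6-4H}W(r,\ell).$$
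Lemma~\ref{LKL} now yields, for every set $O$,
\begin{equation}
\KL(P_1,P_0)\le C\theta^2\,W(r,\ell).
\label{KL}
\end{equation}

Suppose that Eq.~\eqref{crit} fails. Then for some $a>\varepsilon>0$, $W(r,\ell)$ is bounded along a subsequence. For a small fixed $\theta$, Pinsker's inequality bounds the total variation distance between $P_0$ and $P_1$ by $1/2$ along this subsequence. By Eq.~\eqref{sep} and Lemma~\ref{LG}(c), the ratio $\Phi_1(s')/\Phi_0(s')$ stays away from one. No estimator can therefore be consistent under both laws. \eop

\subsection{Proof of sufficiency}

It is enough to prove the last statement of Theorem~\ref{main}. In this subsection $\kappa=\kappa_\ell$ and $W=W(r,\ell)$ are computed with the exponent $H_0$, while the signal has exponent $H\ge H_0$. We first estimate $\gamma(r)$ at a single lag $r\ge2\ell$, assuming $W\ge1$. Choose a residue class modulo $\ell$ on which the sum $W'=\sum_t\kappa(t)\kappa(t+r)$ is at least $W$. Let $\mathcal T$ be the set of $t$ in this class that give a non-zero term.

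\emph{One lag, $H<1$.} Let $\mu_t$ be the minimiser in Eq.~\eqref{cap} for the set $O\cap(t,t+\ell]$ and the exponent $H_0$. For $t\in\mathcal T$ put
$$w_t=\frac{\kappa(t)\kappa(t+r)}{W'},\qquad U_t=\sqrt{w_t}\,\mu_t\cdot X,\qquad V_t=\sqrt{w_t}\,\mu_{t+r}\cdot X .$$
Let $\Pi$ be the orthogonal projection onto the span of the vectors $U$ and $V$ that result from the inputs $X(t)=t^k$, $0\le k<m$. Its rank is at most $2m$. Define
$$\hat\gamma(r)=U^T(I-\Pi)V .$$
This does not depend on the trend, so we may take $X=Z$. By Lemma~\ref{Lcap}(a), $\E\,U^TV$ is a convex combination of values $\gamma(j)$ with $|j-r|<\ell$. By Eq.~\eqref{gam} it is within $C\ell r^{2H-3}$ of $\gamma(r)$.

Let $\Sigma_U$ and $\Sigma_V$ be the covariance matrices of $U$ and $V$ under $f_H$. By i), the true covariance matrices are at most $K\Sigma_U$ and $K\Sigma_V$ as quadratic forms. With $k=|t-t'|/\ell$, Lemma~\ref{Lcap}(a),(e) and Eq.~\eqref{arfima} give
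$$|\Sigma_U(t,t')|\le C\ell^{2H-2}\sqrt{w_tw_{t'}}\times
\begin{cases}[\kappa(t)\kappa(t')]^{-1/2}&\text{if }k\le1,\\ k^{2H-2}&\text{if }k\ge2.\end{cases}$$
The same holds for $\Sigma_V$, with $\kappa$ shifted by $r$. Both $w_t$ and $w_t/\kappa(t)$ are at most $C/W$, so every entry is at most $C\ell^{2H-2}/W$. We treat $k\le\sqrt W$ and $k>\sqrt W$ separately and use $\sum_tw_t=1$. This gives, for the operator norms and the trace,
\begin{align*}
\|\Sigma_U\|+\|\Sigma_V\|&\le C\ell^{2H-2}\big(W^{-1/2}+W^{H-1}\big),\\
\Tr(\Sigma_U\Sigma_V)&\le C\ell^{4H-4}\big(W^{-1}+W^{-1/2}+W^{2H-2}\big).
\end{align*}
In the second line $W^{-1}$ comes from the terms with $k\le1$, each of which is at most $C\ell^{4H-4}\sqrt{w_tw_{t'}}/W'$.

Write $U=B_1\zeta$ and $V=B_2\zeta$, where $\zeta$ has identity covariance. Condition iii) bounds $\Var(U^TV)$ by $K$ times the squared Hilbert--Schmidt norm of $B_1^TB_2$, hence by $K^3\Tr(\Sigma_U\Sigma_V)$. Also $\E|U^T\Pi V|\le2mK(\|\Sigma_U\|\|\Sigma_V\|)^{1/2}$. Altogether,
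\begin{equation}
\E|\hat\gamma(r)-\gamma(r)|\le C\big(\ell r^{2H-3}+\ell^{2H-2}W^{-c}\big).
\label{lag1}
\end{equation}

\emph{One lag, $H>1$.} Since $\kappa\le C$, we have $|\mathcal T|\ge cW$. Going from left to right, we can select $\nu\ge cW\ell/r$ pairs of observed times with $t_1<t_1'<t_2<t_2'<\cdots$ and $|t_i'-t_i-r|<\ell$. Put $U_i=\nu^{-1/2}[X(t_i')-X(t_i)]$. Let $\Pi$ project onto the vectors $U$ that result from polynomials of degree less than $m$, and define
$$\tilde\gamma(r)=-\tfrac12U^T(I-\Pi)U .$$
Again we may take $X=Z$, and $-\frac12\E\,U^TU$ is within $C\ell r^{2H-3}$ of $\gamma(r)$. Increments that are $k\ge2$ places apart are separated by at least $(k-1)r/2$. By Eq.~\eqref{arfima} for $\gamma_{H-1}$, their covariance under $f_H$ is at most $Cr^{2H-2}k^{2H-4}$ in absolute value. Hence $\|\Sigma_U\|\le Cr^{2H-2}\nu^{-c}$ and $\Tr\Sigma_U\le Cr^{2H-2}$. Since $\Var(U^TU)\le C\|\Sigma_U\|\Tr\Sigma_U$ and $\E\,U^T\Pi U\le C\|\Sigma_U\|$, we get
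\begin{equation}
\E|\tilde\gamma(r)-\gamma(r)|\le C\big(\ell r^{2H-3}+r^{2H-2}(W\ell/r)^{-c}\big).
\label{lag2}
\end{equation}
If $\tilde\gamma$ is applied to a signal with $H<1$, then $\E|\tilde\gamma(r)|\le C$, because $S$ is bounded.

\emph{All lags.} For an integer $L\ge2$ put $\ell=\lfloor s/L^2\rfloor$ and $r_k=\lfloor ks/L^2\rfloor$, $L\le k\le L^3$. By Eq.~\eqref{crit} we can let $L\to\infty$ so slowly that eventually $L\le\log s$ and $W(r_k,\ell)\ge e^L$ for all these $k$. For $r_k\le j<r_{k+1}$ and $k<L^3$, set $\hat\gamma(j)=\hat\gamma(r_k)$ and $\tilde\gamma(j)=\tilde\gamma(r_k)$. Set both to zero at all other lags. By Eqs.~\eqref{gam} and \eqref{lag1},
\begin{equation}
\E|\hat\gamma(j)-\gamma(j)|\le Cj^{2H-2}/L,\qquad r_L\le j<Ls,
\label{all}
\end{equation}
if $H<1$. By Eq.~\eqref{lag2} the same bound holds for $\tilde\gamma$ if $H>1$. With $s'=\lfloor as\rfloor$ define
$$\hat\Phi_-=\frac2{s'}\sum_{j\ge1}[G(j,s')-G(0,s')]\hat\gamma(j),\qquad
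\hat\Phi_+=\frac2{s'}\sum_{j\ge1}G(j,s')\hat\gamma(j),\qquad
\tilde\Phi=\frac2{s'}\sum_{j\ge1}G(j,s')\tilde\gamma(j).$$

Let $1/2<H<1$ and $L>a$. We use Eq.~\eqref{gam} for the lags below $r_L$ and Eq.~\eqref{all} for the others. Then Eq.~\eqref{Phi} and Lemma~\ref{LG}(a) give
$$\E|\hat\Phi_+-\Phi(s')|\le C\big(s+s^{2H}L^{1-2H}+s^{2H}L^{-1}\big)=o(s^{2H}).$$
For $H>1$ the same bound holds for $\tilde\Phi$.

For $H<1/2$ the acvf is absolutely summable, and i) forces $\sum_{j\in\Z}\gamma(j)=0$. Eliminating $\gamma(0)$ from Eq.~\eqref{Phi} shows that $\Phi(s')$ is given by the formula for $\hat\Phi_-$ with $\gamma$ in place of $\hat\gamma$. The weight of lag $j$ in this formula is at most $C\min(j,s)$, so
$$\E|\hat\Phi_--\Phi(s')|\le Cs^{2H}\big(L^{-2H}+L^{-1}+L^{2H-1}\big)=o(s^{2H}).$$

It remains to choose among the three. Take $\hat\Phi=\tilde\Phi$ if $H_0>1$ or $\tilde\Phi>s^2\log s$. Otherwise take $\hat\Phi_+$ if $\hat\Phi_+>s$, and $\hat\Phi_-$ if not. For $H<1$ we have $\E|\tilde\Phi|\le Cs^2$. For $H<1/2$ we have $\E|\hat\Phi_+|\le Cs(s/L)^{2H-1}=o(s)$. Since $\Phi(s')\asymp s^{2H}$, the right formula is chosen with probability tending to one, uniformly on $\mathcal C(H,K)$. This completes the proof of Theorem~\ref{main}. \eop

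\section{Application \label{sec4}}

\subsection{Loss of a fixed fraction of the data}

\begin{corollary}
Let $H$ and $K$ be as in Theorem~\ref{main}, let $0<q<1/2$, and let $s\to\infty$ with $s=o(n)$. Consider the sequences of patterns $O\subset\{1,\dots,n\}$ with at most $qn$ missing values. If $H>1/2$, the fluctuation function is recoverable for all of them. If $H<1/2$, it is recoverable for all of them if and only if
$$s=o\big(n^{1/(3-4H)}\big).$$
\end{corollary}

\emph{Proof.} Write $1-q=1/2+2\delta$. Call $t$ good if $(t,t+\ell]$ contains at least $\delta\ell$ observations. Each observation lies in $\ell$ windows, and fewer than $n+\ell$ windows meet the record. So at least $(1/2+\delta-o(1))n$ values of $t$ are good. It follows that $t$ and $t+r$ are both good for at least $(2\delta-o(1))n$ values of $t$. Lemma~\ref{Lcap}(c) then gives $W\ge c(n/s)\min(1,s^{4H-2})$, which proves the positive statements.

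Conversely, let $H<1/2$ and remove every $k$th point. Lemma~\ref{Lcap}(d) gives $\kappa_\ell\le Cks^{2H-1}$, so
\begin{equation}
W\le Ck^2ns^{4H-3}.
\label{comb}
\end{equation}
Take a fixed $k\ge1/q$. Then Eq.~\eqref{crit} requires $ns^{4H-3}\to\infty$. \eop

Eq.~\eqref{comb} also holds for growing $k$. At the scale $s=\lfloor n/\log n\rfloor$, where complete-record DFA is consistent, it shows that the loss of $n^{2H}(\log n)^{3/2}$ evenly spaced values makes recovery impossible. For $H<1/2$ this is a vanishing fraction of the record.

\subsection{Gap filling}

Suppose the gaps are filled by linear or spline interpolation, by the sample mean, or by kriging with a fixed model, or that they are cut out. In each case the new series is linear in the observations. Ordinary DFA applied to it therefore has the form
\begin{equation}
\hat\Phi=\sum_i(u_i\cdot X)^2,
\label{psd}
\end{equation}
with finitely many non-random filters $u_i$ supported on $O$. So does every non-negative quadratic form in the observations.

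\begin{theorem}\label{fill}
Let $0<H<1/2$ and $K\ge K_0(H)$. Suppose that the longest run of consecutive observations is $o(s^{1-2H})$. Then no estimator of the form \eqref{psd} is consistent for $\Phi(s)$ on $\mathcal C(H,K)$, even if $H$ is known and there is no trend.
\end{theorem}

\emph{Proof.} Use the two signals of Section~\ref{nec} with $s'=s$ and a fixed $\theta$. By Lemma~\ref{Lcap}(d), $\kappa_{\max}=\max_t\kappa_\ell(t)\to0$. Let $u$ be a filter on $O$. Lemma~\ref{Lnorm}(b) and duality, applied in each residue class, give
$$\sum_{x:\,v_x\ne0}\frac{(u\cdot v_x)^2}{\|v_x\|_*^2}\le C\ell\|u\|_H^2 .$$
By Eq.~\eqref{ext} and the Cauchy--Schwarz inequality,
$$|\E_1(u\cdot X)^2-\E_0(u\cdot X)^2|\le2\theta\ell^{2H-3}\sum_x|u\cdot v_x||u\cdot v_{x+r}|\le C\kappa_{\max}\,\E_0(u\cdot X)^2 .$$
Hence $\E_1\hat\Phi=(1+o(1))\E_0\hat\Phi$.

A non-negative Gaussian quadratic form satisfies $\E\hat\Phi^2\le3(\E\hat\Phi)^2$. If $\hat\Phi$ were consistent, the Paley--Zygmund inequality would bound $\E_i\hat\Phi/\Phi_i(s)$ for $i=0,1$. The ratio $\hat\Phi/\Phi_i(s)$ would then be uniformly integrable, so that $\E_i\hat\Phi/\Phi_i(s)\to1$. This contradicts Eq.~\eqref{sep}. \eop

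In this regime the possibility of negative values, noted in \cite{Lov}, cannot be removed from a consistent quadratic estimator.

\subsection{Random gaps}

Divide $\{1,\dots,n\}$ into consecutive blocks $I_i$ of length $b$, where the last may be shorter. Block $i$ is observed if $\xi_i=1$. The $\xi_i$ are independent Bernoulli variables with known mean $p$, and are independent of $X$. Put
$$\rho=\frac{1-p}p,\qquad\bar H=\min(H,1),\qquad\Lambda=\rho\Big(\frac sb\Big)^{1-2\bar H}.$$

\begin{theorem}\label{rate}
Let $H\in(0,1)\cup(1,2)$, $H<m+3/4$ and $K\ge K_0(H)$, and suppose there is no trend. There is a constant $s_0$ such that, uniformly in $s_0\le s\le n$, $1\le b\le s/4$ and $0<p\le1$,
\begin{equation}
\inf_{\hat\Phi}\sup_{\mathcal C(H,K)}\Big[\E\Big(\frac{\hat\Phi}{\Phi(s)}-1\Big)^2\Big]^{1/2}\asymp\min\Big\{1,\sqrt{\frac sn}\,(1+\Lambda)\Big\}.
\label{minimax}
\end{equation}
\end{theorem}

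The gaps change the order of the error only when $\Lambda\gg1$. For $H>1/2$ and $s\gg b$ this requires that almost all data are lost. For $H<1/2$ it happens at all scales well above $b\rho^{-1/(1-2H)}$. This scale decreases when the gaps become shorter or the loss becomes larger, as does the crossover reported in \cite{Chen,Ma}.

\emph{Proof of the lower bound.} Use Section~\ref{nec} with $\ell=s'=s$ and $r=\lfloor(2-\eta)s\rfloor$. We first show that
\begin{equation}
\E\kappa_s(t)\le C/(1+\Lambda).
\label{Ek}
\end{equation}
Since $\kappa_s\le C$, we may assume $p<1$. For $H>1$ we have $\E\kappa_s(t)\le Cps/b\le C/\Lambda$. For $H<1$ apply Lemma~\ref{Lcap}(b) to
$$h=\sum_i\frac{\xi_i-p}{1-p}\,\1_{I_i\cap(t,t+s]} .$$
The coefficients are independent, with mean zero and variance $1/\rho$. Thus $\E\|h\|_*^2\le C\rho^{-1}(s/b)b^{2-2H}$, which proves Eq.~\eqref{Ek}.

The windows at $t$ and $t+r$ share no block, so $\E W\le C(n/s)(1+\Lambda)^{-2}$. The divergence between the two joint laws of pattern and data is the mean of the conditional divergence. By Eq.~\eqref{KL} it is at most $C\theta^2\E W$. Let $\theta$ be a small multiple of the right side of Eq.~\eqref{minimax}. The two laws are then within $1/2$ in total variation, and Eq.~\eqref{sep} gives the lower bound.

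\emph{Proof of the upper bound.} The estimator $0$ has relative error one. For the other term we use inverse-probability weights, as in \cite{Parzen,Mondal,Lov}. Take the first form in Eq.~\eqref{F} if $H<1$ and the second if $H>1$. Write $F^2(s)=\sum_{i,j}Y_{ij}$, where $Y_{ij}=Y_{ji}$ collects the terms whose first time lies in $I_i$ and whose second time lies in $I_j$. Define
\begin{equation}
\bar F^2(s)=\frac1{p^2}\sum_{i\ne j}\xi_i\xi_jY_{ij}+\frac1p\sum_i\xi_iY_{ii}.
\label{HT}
\end{equation}
With $e_i=\xi_i/p-1$ and $Y_i=\sum_jY_{ij}$,
$$\bar F^2-F^2=\sum_ie_i(2Y_i-Y_{ii})+2\sum_{i<j}e_ie_jY_{ij}.$$
The terms are orthogonal and $\E e_i^2=\rho$, so
\begin{equation}
\E(\bar F^2-F^2)^2=\rho\sum_i\E(2Y_i-Y_{ii})^2+4\rho^2\sum_{i<j}\E Y_{ij}^2 .
\label{hoeff}
\end{equation}
We claim that
\begin{equation}
(\E Y_{ij}^2)^{1/2}\le\frac{Cs^{2H}}N\Big(\frac bs\Big)^{2\bar H},\qquad
(\E Y_i^2)^{1/2}\le\frac{Cs^{2H}}N\Big(\frac bs\Big)^{\bar H}.
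\label{Y}
\end{equation}
A block meets at most two windows. For $H>1$, each term of $F^2$ has $L^2$ norm at most $Cs^{2H-2}/N$, because $|A_{kl}|\le Cs$. There are at most $b^2$ terms in $Y_{ij}$ and $bs$ in $Y_i$.

For $H<1$ use $|y^TAy'|\le|Dy||Dy'|$ in each window. If $y$ is the signal restricted to an interval of length at most $d$, the coordinates of $Dy$ are sums of at most $d$ consecutive values. By i) and iii), the $L^4$ norm of $|Dy|$ is then at most $Cs^{1/2}d^H$. Taking $d=b$ and $d=s$ proves Eq.~\eqref{Y}.

The two sums in Eq.~\eqref{hoeff} have at most $CNs/b$ and $CN(s/b)^2$ non-zero terms. Hence $\E(\bar F^2-F^2)^2\le Cs^{4H}(\Lambda+\Lambda^2)/N$. Lemma~\ref{LG}(c),(d) completes the proof. \eop

\subsection{Estimation of the Hurst exponent}

Fix $0<H_1<H_2<1$, $0<\beta\le2$ and $K\ge2$. Let $\mathcal S$ be the class of zero-mean stationary processes that satisfy iii) and
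$$\Big|\frac{f(\lambda)}{\sigma^2f_H(\lambda)}-1\Big|\le K|\lambda|^\beta,\qquad0<|\lambda|\le\pi,$$
for some $H\in[H_1,H_2]$ and $\sigma^2\in[K^{-1},K]$. For complete records, Giraitis, Robinson and Samarov~\cite{GRS} showed that the optimal rate on classes of this type is $n^{-\beta/(2\beta+1)}$.

\begin{theorem}\label{hurst}
Let each value be observed independently with a fixed, known probability $p\in(0,1)$. If $H_1<1/2$, then as $n\to\infty$,
$$\inf_{\hat H}\sup_{\mathcal S}\big[\E(\hat H-H)^2\big]^{1/2}\asymp n^{-\beta/(2\beta+3-4H_1)}.$$
If instead $H_1\ge1/2$ or $p=1$, the left side is $O(n^{-\beta/(2\beta+1)})$.
\end{theorem}

\emph{Proof of the upper bounds.} To control the bias for all $\beta\le2$, we replace the DFA residuals by one smooth filter. Let $\psi\ne0$ be smooth with support in $(0,1)$, and put $u(t)=s[\psi(t/s)-\psi((t-1)/s)]$. By Poisson summation, $|\hat u(\lambda)|=s^2|2\sin(\lambda/2)||\hat\psi(s\lambda)|+O(s^{-10})$ on $[-\pi,\pi]$. Therefore
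$$\E(u\cdot X)^2=\sigma^2c_Hs^{2H}\big(1+O(s^{-\beta})\big),\qquad c_H=\frac1{2\pi}\int_{\mathbb R}|\hat\psi(x)|^2|x|^{3-2H}dx .$$

Form the estimator \eqref{HT} with $b=1$ and with $A$ replaced by $suu^T$. Eq.~\eqref{Y} still holds, since $|u|\le C$ and $u\cdot X$ has $L^4$ norm at most $Cs^H$. Lemma~\ref{LG}(d) also holds for this filter (Appendix~\ref{VB}). So $\bar F^2(s)$ estimates $\sigma^2c_Hs^{2H}$ with root mean square relative error at most
\begin{equation}
C\big[s^{-\beta}+(s/n)^{1/2}(1+\rho s^{1-2H_1})\big],
\label{trade}
\end{equation}
uniformly on $\mathcal S$. Let $\hat H$ be the point of $[H_1,H_2]$ nearest to $\frac12\log_2[\bar F^2(2s)/\bar F^2(s)]$, or $H_1$ if this is undefined. Then $|\hat H-H|$ is at most a constant times the sum of the two absolute relative errors. In Eq.~\eqref{trade} take $s\asymp n^{1/(2\beta+3-4H_1)}$ in the first case of the theorem, and $s\asymp n^{1/(2\beta+1)}$ in the second.

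\emph{Proof of the lower bound.} As in \cite{GRS}, we change the exponent at low frequencies only. Put $H=H_1$, $s=n^{1/(2\beta+3-4H)}$, $\delta=\theta s^{-\beta}$ and $y=|2\sin(\lambda/2)|$. Compare the Gaussian signals with spectra $f_H$ and
$$f_1=c_1f_H\min(1,sy)^{-2\delta}=c_1s^{-2\delta}f_{H+\delta}\max(1,sy)^{2\delta},$$
where $c_1$ makes the two variances equal.

The function $f_1/c_1-f_H$ is supported on $sy\le1$. Since $H<1/2$, it lies between $0$ and $C\delta s^{2H-1}$ for large $n$. Hence $|c_1-1|\le C\delta s^{2H-2}$ and $f_1\ge f_H/2$. By Parseval's identity, the difference $\Delta$ of the two acvf's satisfies
$$\Delta(0)=0,\qquad\sum_j\Delta(j)^2\le C\delta^2s^{4H-3}.$$
By concavity, $\max(1,sy)^{2\delta}-1\le(2\delta/\beta)(sy)^\beta\le(2\theta/\beta)|\lambda|^\beta$. Also $c_1s^{-2\delta}\to1$. So for small $\theta$ and large $n$, $f_1$ belongs to $\mathcal S$ with exponent $H+\delta$.

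Let $h(t)=(\xi_t-p)/(1-p)$ for $1\le t\le n$, and $h(t)=0$ otherwise. Apply Lemma~\ref{LKL} to $\Psi(t,t')=\Delta(t-t')h(t)h(t')$. Since $1/f_H=f_{1-H}$,
$$\|\Psi\|_{**}^2=\sum_{t,t',x,x'}\Psi(t,t')\Psi(x,x')\gamma_{1-H}(t-x)\gamma_{1-H}(t'-x').$$
The kernel $\Psi$ vanishes on the diagonal, so only the terms with $\{x,x'\}=\{t,t'\}$ have non-zero mean. The divergence of the joint laws is therefore at most
$$2\gamma_{1-H}(0)^2\rho^{-2}\,n\sum_j\Delta(j)^2\le C\theta^2ns^{4H-3-2\beta}=C\theta^2 .$$
For small $\theta$ the two laws are within $1/2$ in total variation, while their exponents differ by $\theta s^{-\beta}$. \eop

\section{Concluding remarks}

For the classes $\mathcal C(H,K)$ with $H\ne1/2,1$, recovery of the DFA fluctuation function over the scales proportional to $s$ has been reduced to a condition on the gap pattern. The relevant size of a window is the capacity of its observed points for stationary signals, and the presence of one observation for non-stationary signals. The number $W$ can be computed before any data are analysed, and Eq.~\eqref{KL} turns it into a limit on the accuracy of every method.

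Some questions remain. The estimator in Theorem~\ref{main} was designed for consistency under the weakest condition, and we do not claim that its rate is optimal. The rates in Theorems~\ref{rate} and \ref{hurst} assume independent gaps, a known observation probability and no trend. The case $H=1$ is not treated, and at $H=1/2$ a criterion must also involve the short lags. Gaps that depend on the signal, such as removed artefacts, are outside the present theory.

\appendix

\section{Simple proofs \label{VA}}

\emph{Lemma~\ref{Lnorm}(a).} We use the theorem of Hardy and Littlewood \cite{HL} (see also \cite{HS}) that, for $|\alpha|<1$, projection onto the non-negative Fourier coefficients is bounded on $L^2(|2\sin(\lambda/2)|^\alpha d\lambda)$. Take $\alpha=2H-1$. By translation invariance, $\|\1_{[t,\infty)}h\|_*\le C\|h\|_*$ for every $t$. Now write $\psi=\sum_t[\psi(t)-\psi(t-1)]\1_{[t,\infty)}$.

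\emph{Lemma~\ref{Lnorm}(b).} If $y$ has sum zero and is supported in an interval, its cumulative sum $Y$ is supported in the same interval. Moreover $|\hat y|^2/f_H\asymp|\hat Y|^2|\lambda|^{2H+1}$. Splitting the sum at $j\asymp1/|\lambda|$ shows that $\sum_{j\ge1}j^{-2H-2}|1-e^{ij\lambda}|^6\asymp|\lambda|^{2H+1}$ on $[-\pi,\pi]$. By Parseval's identity,
$$\|y\|_*^2\asymp\sum_{j\ge1}j^{-2H-2}\sum_t|Y(t)-3Y(t+j)+3Y(t+2j)-Y(t+3j)|^2 .$$
Apply this to $y=\sum_ky_k$. For each $(t,j)$ at most four values of $k$ contribute, so the square of the sum is at most four times the sum of the squares. The argument is the same for values in a Hilbert space.

\emph{Lemma~\ref{Lcap}(a).} The minimiser is proportional to $\Gamma_J^{-1}\1$, where $\Gamma_J=(\gamma_H(t-t'))_{t,t'\in J}$. For $H\le1/2$ this matrix is positive definite, and by Eq.~\eqref{arfima} its off-diagonal entries are non-positive. The inverse of such a (Stieltjes) matrix has non-negative entries.

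For $H>1/2$, the Fourier coefficients of $1/f_H=f_{1-H}$ are negative away from the origin and have sum zero. So $1/f_H$ is a positive multiple of $1-\varphi$, where $\varphi$ is the characteristic function of a symmetric step distribution on $\Z$. Since $f_H$ is integrable, the random walk with these steps is transient, and its Green function is a positive multiple of $\gamma_H$. Let $e(t)\geq0$ be the probability that the walk started at $t\in J$ never returns to $J$. Decomposition at the last visit to $J$ shows that $\Gamma_Je$ is a positive constant \cite{Spitzer}. Hence the minimiser is proportional to $e$.

\emph{Lemma~\ref{Lcap}(b).} Let $\mu$ be the minimiser. If $h=1$ on $J$, then $1=\mu\cdot h\le\|\mu\|_H\|h\|_*$. The choice $\hat h=\capa_H(J)f_H\hat\mu$ gives $h=1$ on $J$, with equality.

\emph{Lemma~\ref{Lcap}(c).} The uniform probability vector on $J$ has $\|\mu\|_H^2\le|J|^{-1}\sum_{|j|<\ell}|\gamma_H(j)|\le C|J|^{-1}\max(1,\ell^{2H-1})$. This gives the lower bound. The indicator $\chi$ of $\ell$ consecutive integers has $|\hat\chi|\le C\min(\ell,1/|\lambda|)$, so $\|\chi\|_H\le C\ell^H$ and $\|\chi\|_*\le C\ell^{1-H}$. Taking $h=\chi$ in (b) gives the upper bound.

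\emph{Lemma~\ref{Lcap}(d).} For a maximal run of length $k_i$, let $h_i$ equal $1$ on the run, $-k_i$ at the next integer, and $0$ elsewhere. Then $\sum_ih_i=1$ on $J$. Since $|\hat h_i|\le2k_i$ and $1/f_H$ is integrable, $\|h_i\|_*^2\le Ck_i^2$. By (b) and Lemma~\ref{Lnorm}(b), $\capa_H(J)\le C\sum_ik_i^2\le Ck\ell$.

\emph{Lemma~\ref{Lcap}(e).} Use $|\hat\mu|\le1$ for $|\lambda|\le1/\ell$, and $f_H\le C\ell^{2(H-H_0)}f_{H_0}$ for the other frequencies. This gives $\ell^{2-2H}\|\mu\|_H^2\le C+C\ell^{2-2H_0}\|\mu\|_{H_0}^2$. By (c), the last term is bounded away from zero.

\section{Weight function and variance \label{VB}}

Let $\mathbf p(x)=(1,x,\dots,x^m)^T$ and $M_s=s^{-1}\sum_{k=1}^s\mathbf p(k/s)\mathbf p(k/s)^T$. Then $sQ_{ij}=\mathbf p(i/s)^TM_s^{-1}\mathbf p(j/s)$, and $M_s$ converges to the invertible Hilbert matrix. So $|Q_{ij}|\le C/s$, and $sQ_{ij}-P(i/s,j/s)\to0$ uniformly for some polynomial $P$. We have
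$$A_{kl}=s+1-\max(k,l)-\sum_{i\ge k}\sum_{j\ge l}Q_{ij}.$$
Hence $|A_{kl}|\le Cs$ and $|A_{k,l+1}-A_{kl}|\le C$, where $A_{k,s+1}=0$. Summing along diagonals gives Lemma~\ref{LG}(a).

The same formula shows that $s^{-1}A_{kl}-\alpha(k/s,l/s)\to0$ uniformly, where $\alpha(x,y)=1-\max(x,y)-\int_x^1\int_y^1P$. This gives (b), with $g(y)=\int_0^{1-y}\alpha(x,x+y)\,dx$ on $[0,1]$. The number $\alpha(x,x)$ is the squared distance in $L^2[0,1]$ from $\1_{[x,1]}$ to the polynomials of degree at most $m$, so $g(0)>0$. The coefficients of $g$ are computed in \cite{Lov}.

Next, $F_0^2(s)=s^{-1}\sum_{i=1}^s(u_i\cdot X)^2$, where $u_i(k)=\1\{k\le i\}-\sum_{j\ge k}Q_{ij}$, $1\le k\le s$, are the rows of $(I-Q)D$. Each $u=u_i$ has total variation at most $C$ and annihilates the polynomials of degree less than $m$. Taylor's formula and summation by parts give
\begin{equation}
|\hat u(\lambda)|\le Cs\min\{|s\lambda|^m,|s\lambda|^{-1}\}.
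\label{row}
\end{equation}
Integration against $f\le Kf_H$ gives $\Phi(s)\le Cs^{2H}$. For fixed $x\ne0$, $s^{-3}\sum_i|\hat u_i(x/s)|^2$ converges to the squared distance in $L^2[0,1]$ from $y\mapsto e^{-ixy}/x$ to the polynomials of degree at most $m$. This is positive, so Fatou's lemma and $f\ge f_H/K$ give $\Phi(s)\ge cs^{2H}$. This proves (c).

Finally, let $u$ be any filter satisfying Eq.~\eqref{row}. Let $z_k=u\cdot Z(\cdot+ks)$ and $c_k=\E z_0z_k$. By iii),
$$\Var\Big(\frac1N\sum_{k=0}^{N-1}z_k^2\Big)\le\frac KN\sum_{k\in\Z}c_k^2 .$$
After the substitution $x=s\lambda$, the $c_k$ are the Fourier coefficients of the $2\pi$-periodisation of a function bounded by $Cs^{2H}\min(|x|^{2m},x^{-2})|x|^{1-2H}$. If $H<m+3/4$, this periodisation has $L^2$ norm at most $Cs^{2H}$. The variance is then at most $Cs^{4H}/N$. Averaging over the rows $u_i$ with Minkowski's inequality gives (d). The argument uses only iii) and the upper bound in i). It also applies, with $m=1$ and uniformly in $H\in[H_1,H_2]$, to the filter in the proof of Theorem~\ref{hurst}.

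\end{document}
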